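# Plug-in Federated Optimization in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server minimizes the expected loss of a population of clients by exchanging short messages with $n$ of them. Iterative methods reach the optimal excess risk $n^{-1/2}$, but their number of rounds grows with $n$. One-shot methods use a single round, but their rate deteriorates with the dimension. We determine what lies between these extremes. Consider convex Lipschitz losses in a fixed dimension $d$, with $k$ rounds of broadcasts and replies of polylogarithmic length. We show that the minimax excess risk is $n^{-\gamma}$ up to logarithmic factors, where $\gamma=\min\{1/2,\,2(1-(1-1/d)^k)\}$. In particular, about $d\log(4/3)$ rounds are necessary and sufficient for the centralized rate. The optimal protocol resembles a method from performative prediction: in each round it fits a misspecified model to exploratory data, and it does all further optimization inside that model.

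## 1 Introduction

Training data often stays on the devices that produced it. A server then learns by sending a short message to many clients, collecting a short reply from each, and repeating. Every repetition waits on slow devices, so the number of rounds is a central cost.

We study the standard convex formulation. Each of $n$ clients holds a convex $1$-Lipschitz loss $f_i$ on the unit ball $\mathbb B\subset\mathbb R^d$, drawn independently from an unknown distribution $P$. The server wants to minimize the *risk*
$$R(\theta)=\mathbb E_{f\sim P}[f(\theta)].$$
With access to all the losses, it could attain excess risk of order $n^{-1/2}$. The obstacle is that a message holds only a few numbers, far too few to describe a convex function.

One group of methods uses the clients as a gradient oracle. This group includes stochastic gradient and cutting-plane methods [7, 17]. They attain the rate $\tilde O(n^{-1/2})$, with a number of rounds that diverges with $n$.

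A second group reconstructs the risk from a single round of messages. For smooth losses and a strongly convex risk, this gives excess risk $\tilde O(n^{-2/d})$ when $d\ge2$, which cannot be improved [15]. Dagan and Feldman [5] proved that one round requires exponentially many clients in high dimension. They left open whether a small number of rounds suffices for convex optimization under communication or privacy constraints.

We address the communication version of this question in fixed dimension: *what is the best excess risk attainable in $k$ rounds?*

### 1.1 Our contribution

We determine the exponent for every $d$ and $k$. Define
$$\gamma_{d,k}=\min\Big\{\frac12,\;2\Big(1-\big(1-\tfrac1d\big)^k\Big)\Big\}.$$

**Theorem 1 (Informal).** *Fix $d$ and $k$. Suppose each broadcast and each reply has $B$ bits, where $C\log n\le B\le\mathrm{polylog}(n)$. Then the minimax excess risk of $k$-round protocols is $\tilde\Theta(n^{-\gamma_{d,k}})$.*

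For $d\ge2$, the least number of rounds that attains $\tilde O(n^{-1/2})$ is therefore exactly
$$\Big\lceil\frac{\log(4/3)}{\log(d/(d-1))}\Big\rceil\approx0.288\,d .$$

One might expect $k$ rounds to give the $k$-th power of the one-shot rate. This is false. In dimension $8$, one round gives $n^{-1/4}$, but two rounds give only $n^{-15/32}$. As the server zooms in, the relevant part of the risk may be held by a shrinking fraction of the clients, and each of them can still say very little.

Our protocol resembles the plug-in protocol of Lin and Zrnic [10]. They collect exploratory data, fit a model that may be wrong, and optimize in it. The error splits into a misspecification term and a statistical term, and queries to the fitted model cost no data. In our setting, such queries also cost no rounds. We fit a sequence of increasingly fine models to one batch of replies, and we stop when the two error terms can no longer both be kept small.

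The lower bound allows arbitrary messages, shared randomness, and clients that speak in every round. It uses the limit on broadcast length. Without that limit, we show that $d/4$ rounds are still necessary.

### 1.2 Related work

**One-shot learning.** The closest work is by Salehkaleybar, Sharifnassab and Golestani [15], whose clients report random pieces of a multiresolution description of a smooth loss. We borrow this device, which is related to multilevel Monte Carlo [8]. For nonconvex Lipschitz losses, the one-shot rate is $\tilde\Theta(n^{-1/d})$ when $d\ge 2$ [16]. Our focus is $k\ge2$, for which we know of no earlier matching bounds in this model.

**Round complexity.** The communication complexity of convex optimization goes back to Tsitsiklis and Luo [18]. Smith, Thakurta and Upadhyay [17] raised the question of rounds under local privacy. Classical multi-round lower bounds restrict the algorithm to a local oracle [4, 13] or impose a structural condition on its iterates [3]. Ours restrict only the lengths of messages.

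**Models and approximation.** Our error decomposition resembles that of [10]. We use localization by ellipsoids from noisy function values, as in bandit convex optimization [1]. Our piecewise affine models are a functional form of Dudley's approximation of convex bodies [6]. We count their pieces by a lattice-volume argument in the spirit of Andrews [2].

**Pointer chasing.** Our lower bounds embed pointer chasing [14] in a convex risk. We use the density-restoring partitions of Göös, Pitassi and Watson [9], which Mao, Yang and Zhang [12] applied to pointer chasing.

## 2 Plug-in federated optimization protocol

Throughout, $c,C>0$ denote constants that depend only on $d$ and $k$. We take $n$ larger than such a constant and write $\Lambda=\log n$.

**Definition 1 (Protocol).** A *$(k,B)$-protocol* has $k$ rounds. In each round, the server broadcasts one $B$-bit string, based on the replies so far. Every client then sends $B$ bits to the server, based on its own loss and the broadcasts so far. All parties may use shared randomness. At the end, the server outputs $\hat\theta\in\mathbb B$. The minimax excess risk is
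$$\mathcal E(n,k,B)=\inf_{\text{protocols}}\ \sup_P\ \Big(\mathbb E[R(\hat\theta)]-\min_{\mathbb B}R\Big).$$

Additive constants in the losses play no role. To remove the constraint $\theta\in\mathbb B$, each client extends its loss to $\mathbb R^d$ by
$$\bar f(x)=\tfrac16\Big(\min_{\theta\in\mathbb B}\{f(\theta)+\|x-\theta\|\}+2\,\mathrm{dist}(x,\mathbb B)\Big).$$
This function is convex and $\frac12$-Lipschitz, and it equals $f/6$ on $\mathbb B$. It also satisfies $6\bar f(x)\ge f(\Pi x)+\mathrm{dist}(x,\mathbb B)$, where $\Pi$ is the projection onto $\mathbb B$. Let $F=\mathbb E\bar f$, $F^*=\min F$, and $K_a=\{F\le F^*+a\}$. Then
$$R(\Pi x)-\min R\le6(F(x)-F^*),\qquad \mathbb B\subset K_1\subset7\mathbb B. \tag{1}$$

The server keeps an ellipsoidal approximation of a sublevel set.

**Definition 2 (Bracket).** A pair $(x,A)\in\mathbb R^d\times\mathbb R^{d\times d}$, with entries in $n^{-2}\mathbb Z$, is a *bracket at level* $a\in\{1,\frac12,\frac14,\dots\}$ if
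$$x+A\mathbb B\subset K_a\subset x+10dA\mathbb B$$
and the column lengths $s_1,\dots,s_d$ of $A$ satisfy $\prod_is_i\le2|\det A|$.

By (1), the pair $(0,I)$ is a bracket at level $1$. We now describe a round that starts from a bracket $(x,A)$ at level $a$.

**Exploration.** We use *local coordinates* $u\mapsto x+120d^2Au$ and write $Q=[-1,1]^d$. Each client picks a subgradient $\xi$ of its loss at $u=0$ in these coordinates and forms
$$g(u)=\bar f(x+120d^2Au)-\bar f(x)-\xi^\top u .$$
Then $g\ge0$, $g(0)=0$, and $g$ is $H_i$-Lipschitz in $u_i$, where $H_i=120d^2s_i\le840d^2$.

The client decomposes $g$ by slope $t$ and accuracy $\tau$. Let $\mathcal T$ be the set of powers of two in $[1/n,2000d^2]$, and let $\mathcal P=\{(t,\tau)\in\mathcal T^2:\tau\le t\}$. For a pair in $\mathcal P$, let $m_i$ be the least power of two with
$$m_i^2\ge\max\{1,\ \min(t,H_i)/\tau\},$$
and set $M_{t,\tau}=\prod_im_i$.

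**Lemma 1 (Decomposition).** *There are an integer $C_*=C_*(d)$, functions $h_t\ge0$ for $t\in\mathcal T$, and functions $D_{t,\tau}$ for $(t,\tau)\in\mathcal P$, with the following properties on $Q$.*

*(a) $0\le g-\sum_th_t\le d/n$. Moreover, $h_t(u)=0$ whenever $\|\nabla g(u)\|_\infty\le t/2$.*

*(b) $|D_{t,\tau}|\le2d\tau\mathbf 1\{h_t>0\}$. For every power of two $\tau_0\in[1/n,2t]$,*
$$0\le h_t-\sum_{\tau_0\le\tau\le t}D_{t,\tau}\le d\tau_0\mathbf 1\{h_t>0\}.$$

*(c) $Q$ splits into at most $C_*M_{t,\tau}$ simplices, each of volume at most $1/M_{t,\tau}$. On each simplex, $D_{t,\tau}=(\lambda_1)_+-(\lambda_2)_+$ for affine functions $\lambda_1,\lambda_2$ whose coefficients are bounded by $C$.*

The client draws $(t,\tau)$ uniformly from $\mathcal P$. It pads its list of simplices with empty ones to length $C_*M_{t,\tau}$ and draws a simplex $\sigma$ uniformly from the list. It reports $(\xi,t,\tau,\sigma,\lambda_1,\lambda_2)$, rounded to precision $n^{-C}$. This takes $O(\log n)$ bits. From the report, the server forms
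$$X(u)=|\mathcal P|\,C_*M_{t,\tau}\,D_{t,\tau}(u)\,\mathbf 1\{u\in\sigma\}.$$

**Model fitting.** Suppose that, within this round, the server has reached a bracket $(x',A')$ at level $\alpha\le a$. Set
$$\zeta=\Lambda^{-(d+4)},\qquad\varphi_t=\min\{1,a/t\},\qquad V=|\det A/\det A'|,\qquad Y=x'+10dA'\mathbb B.$$
The model at level $\alpha$ *keeps* the pairs with $\tau\varphi_t\ge\zeta\alpha$ and discards the others. It is therefore misspecified.

Let $\kappa$ be the probability density proportional to $(e^{-\Lambda\|w\|}-e^{-\Lambda})_+$, which is supported on $\mathbb B$. For $y\in Y$ and $w\sim\kappa$, let $p_y$ be the density of $y+A'w/100$ in local coordinates. The smoothed risk and its plug-in estimate are
$$\bar F(y)=\mathbb E_w F(y+A'w/100),\qquad \hat F(y)=\operatorname*{avg}_i\int\big(\xi_i^\top u+\mathbf 1\{(t_i,\tau_i)\text{ is kept}\}X_i(u)\big)p_y(u)\,du,$$
where the average is over this round's reports. We call the bracket *resolvable* if
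$$\zeta\alpha\ge n^{-1/2}\qquad\text{and}\qquad\tau^2\varphi_t\min\{M_{t,\tau},V\}\le n(\zeta\alpha)^2\ \text{ for every kept pair.} \tag{2}$$
The server can check (2) from $A,a,A',\alpha$ alone.

> **Algorithm 1: Plug-in federated optimization**
>
> Start from $(x,A,a)=(0,I,1)$. In each of $k$ rounds:
>
> 1. Broadcast $(x,A)$ and collect reports from $\lfloor n/k\rfloor$ new clients.
> 2. Set $(x',A',\alpha)=(x,A,a)$. While (2) holds:
>    - Fit $\hat F$ and compute $S=\{y\in Y:\hat F(y)\le\min_Y\hat F+\alpha/4\}$.
>    - Find the maximum-volume ellipsoid in $\mathrm{conv}\,S$. Let $x'$ be its center, and let the columns of $A'$ be $0.95$ times its principal semi-axes.
>    - Round $x'$ and $A'$ to $n^{-2}\mathbb Z$, and halve $\alpha$.
> 3. Set $(x,A,a)=(x',A',\alpha)$.
>
> Output $\hat\theta=\Pi x$.

If a step is undefined or produces an entry larger than $7$ in absolute value, the server outputs $0$. Step 2 involves no communication.

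**Example 1 (Rare clients).** The following heuristic explains the exponent. Suppose the risk resembles $\|\theta-\theta^*\|^2$, and the server knows $\theta^*$ to within distance $r$. The gradient of the risk varies by about $r$ over this region, while the gradient of a single loss may vary by $1$. So a fraction $r$ of the clients can carry all the local curvature. Their $nr$ messages describe about $nr$ subregions, which reduces the radius to $r'=r(nr)^{-1/d}$. Thus $nr'=(nr)^{1-1/d}$, and after $k$ rounds $r^2=n^{-2(1-(1-1/d)^k)}$.

## 3 Excess risk

The main result of this section says that no instance is worse than Example 1.

**Theorem 2.** *Algorithm 1 uses messages of $C\log n$ bits, and each client speaks at most once. If $d\ge4$, then for every $P$, with probability at least $1-k/n$,*
$$R(\hat\theta)-\min R\le(\log n)^C\,n^{-\gamma_{d,k}}.$$
*Consequently, for every $d\ge1$ and $B\ge C\log n$, we have $\mathcal E(n,k,B)\le(\log n)^Cn^{-\gamma_{d,k}}$.*

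Fix a round and its starting bracket $(x,A)$. As in [10], we separate two errors:
$$\mathtt{MisspecErr}(y)=\big|\mathbb E\hat F(y)-(\bar F(y)-F(x))\big|,\qquad\mathtt{StatErr}(y)=\big|\hat F(y)-\mathbb E\hat F(y)\big|.$$
The expectation is over the reports, with $(x',A',\alpha)$ held fixed. The risk can rise steeply just outside $K_a$, so we bound both errors relative to
$$\rho(y)=1+(\bar F(y)-F^*)/\alpha\ \ge 1.$$

### 3.1 Bounding the misspecification error

Near points of low risk, few clients have large slopes. This allows the model to describe those clients coarsely.

**Lemma 2.** *For every resolvable bracket, every $y\in Y$ and every $t\in\mathcal T$,*
$$\int\mathbb P\{h_t(u)>0\}\,p_y(u)\,du\le C\Lambda\rho(y)\varphi_t .$$
*Moreover, $\mathtt{MisspecErr}(y)\le C\Lambda^2\zeta\alpha\rho(y)$.*

### 3.2 Bounding the statistical error

The next bound is uniform over brackets, so the server may reuse its reports adaptively.

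**Lemma 3.** *With probability at least $1-1/n$, for all resolvable brackets and all $y\in Y$ simultaneously, $\mathtt{StatErr}(y)\le C\Lambda^{d+3}\zeta\alpha\rho(y)$.*

By the choice of $\zeta$, Lemmas 2 and 3 give
$$|\hat F(y)-(\bar F(y)-F(x))|\le\alpha\rho(y)/100\qquad\text{for all }y\in Y. \tag{3}$$

### 3.3 Progress per round

**Lemma 4.** *If a bracket at level $\alpha$ is resolvable and (3) holds, then one pass through Step 2 produces a bracket at level $\alpha/2$.*

It remains to bound the level at which (2) first fails. This depends on the shape of the bracket as well as its level. Let $N=c\,\zeta^{2+d/2}n$ for a sufficiently small $c$. To a bracket at level $a$ we associate
$$\ell=\log_N(1/a),\qquad z_i=\log_N(s_i/a)\text{ clipped to }[0,\ell],\qquad z=\frac1d\sum_iz_i .$$
Here $\ell$ measures accuracy and $z$ measures how flat the risk is.

**Lemma 5.** *Let $d\ge4$ and $0\le\beta\le\frac{d-4}{2(d-1)}$. Suppose a round moves from a bracket with values $(\ell,z)$ to one with values $(\ell',z')$, at which the second condition in (2) fails. If $\ell'+\beta(1-z')<\frac12$, then*
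$$\ell'+\beta(1-z')\ \ge\ \ell+\Big(\beta+\frac{2-\beta}d\Big)(1-z).$$

Iterating $\beta\mapsto\beta+(2-\beta)/d$ from $0$ gives $2(1-(1-1/d)^k)$ after $k$ steps.

## 4 Lower bounds

### 4.1 Short broadcasts

**Theorem 3.** *For all $d,k,B\ge1$,*
$$\mathcal E(n,k,B)\ge c\,(B\log n)^{-C}\,n^{-\gamma_{d,k}}.$$

Theorems 2 and 3 together prove Theorem 1.

The hard instance nests Example 1 at $k$ scales. At each scale, a small group of clients holds a table that says where to go next from each of many subregions. One difficulty is that a group at a fine scale knows where it sits, and it could announce this in the first round. We therefore hide each group among decoys. The server can learn where all the decoys are, but its broadcasts can direct attention to only a few of them.

### 4.2 Unrestricted server messages

**Theorem 4.** *Suppose the server may send each client an arbitrary message, while replies have $B$ bits. Then every $k$-round protocol has worst-case expected excess risk at least $c\,(nB)^{-2k/d}$.*

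With polylogarithmic replies and unrestricted server messages, the number of rounds needed for $\tilde O(n^{-1/2})$ thus lies between $d/4$ and $\lceil d\log(4/3)\rceil$.

## 5 Discussion

We have determined the tradeoff between rounds and excess risk for federated convex learning with short messages in fixed dimension. Fitting a misspecified model lets one round of communication replace many steps of an iterative method. The number of clients that carry the local curvature limits how many.

Our results have several limitations. The constants and logarithmic powers grow quickly with $d$ and $k$, so the bounds do not address high dimension at constant accuracy. We have not optimized computation. Finally, when the server's messages are unrestricted, we only place the exponent between $\gamma_{d,k}$ and $\min\{1/2,2k/d\}$. Its exact value in that model remains open.

## Appendix A: Proofs

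### A.1 Notation and basic facts

Let $x^*$ minimize $F$. Then $K_a$ contains $x^*+a\mathbb B$. By convexity, $K_a-x^*\subset(a/\alpha)(K_\alpha-x^*)$ for $\alpha\le a$.

Let $(x,A)$ and $(x',A')$ be brackets at levels $a\ge\alpha$. These inclusions and (1) show that the singular values of $A$ lie in $[a/(10d),7]$, and that
$$\|A^{-1}(x'-x)\|\le10d,\qquad\|A^{-1}A'\|\le10d,\qquad\|A'^{-1}A\|\le10d\,a/\alpha. \tag{4}$$
Since $10d+(10d+1)10d\le120d^2$, every $p_y$ is supported in $Q$.

The normalizing constant of $\kappa$ is of order $\Lambda^{-d}$. Hence
$$p_y\le C\Lambda^dV,\qquad\|\nabla\kappa\|\le\Lambda\kappa+C\Lambda^{d+1}n^{-1}\mathbf 1_{\mathbb B}\quad\text{a.e.} \tag{5}$$

For resolvable brackets, $p_y$ and $|X|$ are bounded by a fixed power of $n$. Moving the vertices of a simplex in $Q$ by $\epsilon$ changes it by a set of volume $O(\epsilon)$. Rounding the reports to precision $n^{-C}$ therefore changes $\hat F$ by at most $1/n\le\zeta\alpha$. The bounds of Lemmas 2 and 3 absorb this, so we ignore it below.

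We use two standard facts.

- *John's theorem.* A convex body lies in the $d$-fold dilate, about its center, of its maximum-volume inscribed ellipsoid.
- *Polyhedral duality* [11, Section 3.1]. Let $\Psi$ be a maximum of finitely many affine functions whose slopes have a full-dimensional convex hull. The domains of linearity of $\Psi$ and their faces form a polyhedral complex. This complex is in inclusion-reversing bijection with a subdivision of that convex hull into polytopes whose vertices are slopes.

### A.2 Proof of Lemma 1

**Layers.** Define $g^t(u)=\inf_w\{g(u-w)+t\|w\|_1\}$. This function is convex in $u$, nondecreasing in $t$, and $\min(t,H_i)$-Lipschitz in $u_i$. It satisfies $0\le g^t(u)\le t\|u\|_1$. It equals $g(u)$ if $g$ has a subgradient at $u$ of sup norm at most $t$. In particular, $g^t=g$ for the largest $t\in\mathcal T$.

Set $h_t=g^t-g^{t/2}$. Part (a) follows by telescoping.

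**Approximation.** Fix $(t,\tau)$. Let
$$q(u)=\frac\tau2\sum_im_i^2u_i^2,\qquad \mathcal L=\{v:\ v_i\in\tau m_i\mathbb Z,\ |v_i|\le2\tau m_i^2\text{ for all }i\}.$$
For $G\in\{g^t,g^{t/2}\}$, define
$$L_\tau[G](u)=\max_{v\in\mathcal L}\{v^\top u-(G+q)^*(v)\}\le(G+q)(u),$$
where $*$ denotes the convex conjugate.

Let $u\in Q$ and $v^0\in\partial(G+q)(u)$. Then $|v^0_i|\le2\tau m_i^2$, so some $v\in\mathcal L$ has $|v_i-v_i^0|\le\tau m_i/2$ for all $i$. For all $w$,
$$(G+q)(w)\ge(G+q)(u)+(v^0)^\top(w-u)+q(w-u).$$
Taking conjugates gives
$$(G+q)^*(v)\le v^\top u-(G+q)(u)+\sum_i\frac{(v_i-v_i^0)^2}{2\tau m_i^2}.$$
Therefore $L_\tau[G]\ge G+q-d\tau/8$ on $Q$. Set
$$h_{t,\tau}=\big(L_\tau[g^t]-L_\tau[g^{t/2}]-d\tau/8\big)_+,\qquad h_{t,2t}=0,\qquad D_{t,\tau}=h_{t,\tau}-h_{t,2\tau}.$$
The quadratic $q$ cancels in the difference, and $h_t\le dt$ on $Q$. Hence $0\le h_{t,\tau}\le h_t\le h_{t,\tau}+d\tau$ for all $\tau\le2t$. This gives (b).

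**Counting pieces.** Let $\Psi$ be the sum of the at most four functions $L_\tau[\cdot]$ and $L_{2\tau}[\cdot]$ that appear in $D_{t,\tau}$, plus
$$\sum_i\tau m_i\sum_{j=-m_i}^{m_i}|u_i-j/m_i|.$$
Doubling $\tau$ either preserves $m_i$ or halves it. So all slopes of $\Psi$ lie in the lattice $\prod_i\tau m_i\mathbb Z$, with $i$-th coordinate at most $15\tau m_i^2$ in absolute value. The last summand makes their convex hull full-dimensional.

Triangulate the dual subdivision of $\Psi$ without adding vertices. A full-dimensional lattice simplex has volume at least $\prod_i(\tau m_i)/d!$. So the triangulation has at most $d!\,30^dM_{t,\tau}$ such simplices.

Call a chain of faces of dimensions $0,\dots,d$ a *flag*. Each flag of the subdivision contains, face by face, a flag of the triangulation, and is determined by it. The subdivision therefore has at most $C_*M_{t,\tau}$ flags, where $C_*=(d+1)!\,d!\,30^d$. By duality, the same bound holds for the complex of $\Psi$.

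Because of the last summand, each domain of linearity that meets the interior of $Q$ lies in a grid box inside $Q$ of volume $1/M_{t,\tau}$. Barycentric subdivision of these domains gives one simplex per flag. On each simplex, every summand of $\Psi$ is affine, because the summands are convex and their sum is affine.

The resulting functions $\lambda_1,\lambda_2$ have slopes $O(t)$ and take values $O(t)$ on the simplex. Their coefficients are therefore bounded, which proves (c). ∎

### A.3 Proof of Lemma 2

Write $F(u)$ for $F$ in local coordinates, and let $r=1/(120d^2)$. The ball $\|u\|\le r$ lies in $K_a$. Since $\mathbb E\xi$ is a subgradient of $F$ at $0$, we get $\|\mathbb E\xi\|\le a/r$ and $\mathbb Eg(\pm re_i)\le2a$.

Convexity and $g(u)\ge0$ give $\pm r\,\partial_ig(u)\le g(\pm re_i)+u^\top\nabla g(u)$. Hence, for almost every $u\in Q$,
$$r\,\mathbb E\|\nabla g(u)\|_\infty\le4da+u^\top(\nabla F(u)-\mathbb E\xi)\le Ca+u^\top\nabla F(u). \tag{6}$$
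Integration by parts yields
$$\int u^\top\nabla F\;p_y=-d\int(F-F^*)p_y-\int(F-F^*)\,u^\top\nabla p_y\le\int(F-F^*)\,|u^\top\nabla p_y|.$$
We can write $p_y(u)=|\det W|\,\kappa(W(u-u_0))$, where $\|W\|\le Ca/\alpha$ by (4). Also $F-F^*\le C$ on $Q$. By (5), the last integral is at most
$$\frac{Ca}\alpha\Big(\Lambda(\bar F(y)-F^*)+\frac{\Lambda^{d+1}}n\Big)\le C\Lambda a\rho(y),$$
where we used $\alpha\ge n^{-1/2}$. Together with (6), this gives $\int\mathbb E\|\nabla g\|_\infty\,p_y\le C\Lambda a\rho(y)$. The first claim follows from Lemma 1(a), Markov's inequality, and the trivial bound of $1$.

For the second claim, note that $\bar F(y)-F(x)=\int\mathbb E[\xi^\top u+g(u)]\,p_y(u)\,du$. The quantity $\mathbb E\hat F(y)$ is the same integral with $g$ replaced by the sum of the kept $D_{t,\tau}$.

For each $t$, let $\tau_t$ be the smallest kept $\tau$, or $2t$ if none is kept. Then $\tau_t\varphi_t\le2\zeta\alpha$. By Lemma 1(a,b),
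$$\mathtt{MisspecErr}(y)\le\frac dn+\sum_{t\in\mathcal T}d\tau_t\cdot C\Lambda\rho(y)\varphi_t\le C\Lambda^2\zeta\alpha\rho(y).\qquad∎$$

### A.4 Proof of Lemma 3

Fix a resolvable bracket and a point $y\in Y$. For one report, let $Z=\mathbf 1\{(t,\tau)\text{ is kept}\}\int Xp_y$.

By Lemma 1(c) and (5), the reported simplex has $p_y$-mass at most $\min\{1,C\Lambda^dV/M_{t,\tau}\}$. Also $|\mathcal P|\le C\Lambda^2$. So when the report has a kept pair $(t,\tau)$,
$$|Z|\le C\Lambda^{d+2}\,\tau\min\{M_{t,\tau},V\}\le C\Lambda^{d+2}\,n\zeta\alpha. \tag{7}$$
The last step uses (2) and $\tau\varphi_t\ge\zeta\alpha$.

By Lemmas 1(b) and 2,
$$\mathbb E\big[|Z|\,\mathbf 1\{\text{the pair is }(t,\tau)\}\big]\le\mathbb E\int|D_{t,\tau}|\,p_y\le C\tau\Lambda\rho(y)\varphi_t.$$
Multiply this by the first bound in (7), sum over the kept pairs, and apply (2). This gives
$$\mathbb EZ^2\le C\Lambda^{d+5}\rho(y)\,n(\zeta\alpha)^2 .$$

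Fix any constant $C'$. By Bernstein's inequality, the average of $\lfloor n/k\rfloor$ independent copies of $Z$ is within $C\Lambda^{d+3}\zeta\alpha\rho(y)$ of its mean, except with probability $n^{-C'}$. The vectors $\xi_i$ are bounded. By Hoeffding's inequality, they contribute a deviation of at most $C\sqrt{\Lambda/n}\le C\Lambda\zeta\alpha$, with the same confidence.

There are only polynomially many resolvable brackets, because their entries are bounded and lie on a grid. For each of them, $\hat F$, $\mathbb E\hat F$ and $\rho$ are Lipschitz in $y$, with a constant that is deterministically at most a fixed power of $n$. A union bound over the brackets and a net of $Y$ of polynomial size completes the proof. ∎

### A.5 Proof of Lemma 4

Let $G=\bar F-F^*$ and $\hat G=\hat F+F(x)-F^*$. By (3),
$$0.99\,G-0.01\alpha\le\hat G\le1.01\,G+0.01\alpha\qquad\text{on }Y.$$
Jensen's inequality gives $G\ge F-F^*\ge0$. For $w\in K_\alpha$, the point $y_w=0.99w+0.01x'$ lies in $Y$. Convexity and the inclusion $x'+A'\mathbb B\subset K_\alpha$ give
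$$G(y_w)\le F(w)-F^*+0.01\alpha.$$

Taking $w=x^*$ shows that $-0.01\alpha\le\min_Y\hat G\le0.021\alpha$. This has two consequences.

- Every $y\in S$ has $G(y)\le0.281\alpha/0.99$. So $\mathrm{conv}\,S\subset K_{\alpha/2}$.
- Every $w\in K_{\alpha/8}$ has $\hat G(y_w)\le0.15\alpha$. So $y_w\in S$.

The set $K_{\alpha/8}$ contains a translate of $\frac14K_{\alpha/2}$. Hence $S$ contains a translate of $\frac{0.99}4K_{\alpha/2}$.

Let $x''+A''\mathbb B$ be the maximum-volume ellipsoid in $\mathrm{conv}\,S$. John's theorem gives $K_{\alpha/2}-K_{\alpha/2}\subset\frac{8d}{0.99}A''\mathbb B$. Therefore
$$x''+A''\mathbb B\subset K_{\alpha/2}\subset x''+9dA''\mathbb B .$$
All semi-axes are at least $c\,n^{-1/2}$, which is much larger than the rounding error. So shrinking by $0.95$ and rounding give a bracket at level $\alpha/2$. ∎

### A.6 Proof of Lemma 5

**Taking logarithms.** Let $(t,\tau)$ be a kept pair that violates (2). Define
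$$\phi=\max\{\varphi_t,a\}\in[a,1],\qquad\omega=\max\{\tau\varphi_t,\alpha\}\in[\alpha,a].$$
Then $c\phi\le\varphi_t\le\phi$ and $\zeta\omega\le\tau\varphi_t\le\omega$.

The clipped lengths $\tilde s_i=aN^{z_i}$ are within constant factors of $s_i$. The same holds for the clipped lengths $\tilde s_i'$ of the final bracket. Consequently,
$$\tau^2\varphi_t\le\frac{C\omega^2}\phi,\qquad\frac{\min(t,H_i)}\tau\le\frac{C\min(a,\tilde s_i\phi)}{\zeta\omega},\qquad V\le C\prod_i\frac{\tilde s_i}{\tilde s_i'}.$$
By the choice of $N$, the violation of (2) implies
$$\frac{\omega^2}{\phi\alpha^2}\,\min\Big\{\prod_i\max\Big(1,\frac{\min(a,\tilde s_i\phi)}\omega\Big)^{1/2},\ \prod_i\frac{\tilde s_i}{\tilde s_i'}\Big\}\ge N.$$

Write $\phi=N^{-\psi}$, $a/\omega=N^u$ and $\omega/\alpha=N^e$. Then $0\le\psi\le\ell$, $u,e\ge0$, and $u+e=\ell'-\ell$. The last display becomes
$$\psi+2e+\min\{\mu,v\}\ge1, \tag{8}$$
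where
$$\mu=\frac12\sum_i\big(u-(\psi-z_i)_+\big)_+,\qquad v=d(u+e+z-z').$$

**Accounting for the shape.** Let $U=du/2$ and $r=(\psi-z)_+$. Since $z'\le\ell'$, the hypothesis gives $2\ell'<\frac{1-2\beta}{1-\beta}\le1-\beta$. Hence $\psi<\frac12$ and $2e<1-\beta-2\psi$. By (8),
$$U\ge\mu>\psi+\beta\ge(1+2\beta)\psi.$$

Suppose $\psi>0$. For $0\le s\le\psi$ we have $(u-s)_+\le u-s\min\{1,u/\psi\}$. Apply this with $s=(\psi-z_i)_+$ and sum over $i$. Since $\sum_i(\psi-z_i)_+\ge dr$,
$$\mu\le U-\min\{d/2,\ U/\psi\}\,r\le U-(1+2\beta)r .$$
If $\psi=0$, then $r=0$, and the same bound holds. Using (8) and $1-\psi\ge1-z-r$, we obtain
$$U+2e\ge1-z+2\beta r,\qquad v+2e\ge1-z-r .$$

**Conclusion.** The bound on $\beta$ implies $(1-\beta)d\ge4-2\beta$. Therefore
$$\begin{aligned}
d\big[\ell'-\ell+\beta(z-z')\big]&=(1-\beta)d(u+e)+\beta v\\
&\ge2(1-\beta)(U+2e)+\beta(v+2e)\\
&\ge(2-\beta)(1-z)+\beta(3-4\beta)r\\
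&\ge(2-\beta)(1-z).
\end{aligned}$$
Dividing by $d$ and rearranging gives the claim. ∎

### A.7 Proof of Theorem 2

Each round uses new clients, so Lemma 3 applies conditionally on the past. With probability at least $1-k/n$, its event holds in every round. By Lemma 4, every pair that the algorithm computes is then a bracket.

Let $a_j$ be the level after round $j$, with associated values $(\ell_j,z^{(j)})$. If the first condition in (2) ever fails, then $a_k<n^{-1/2}/\zeta$, and (1) gives the result. So assume that every round ends with a failure of the second condition. We show that $\ell_k\ge\gamma_{d,k}$. We may assume $\ell_k<\frac12$.

Define
$$\beta_0=\gamma_{d,k},\qquad\beta_j=\Big(\frac{d\beta_{j-1}-2}{d-1}\Big)_+ .$$
For $j\ge1$, we have $\beta_j\le\frac{d-4}{2(d-1)}$ and $\beta_j+\frac{2-\beta_j}d\ge\beta_{j-1}$. By induction, $\beta_j\le2(1-(1-1/d)^{k-j})$, so $\beta_k=0$.

Let $\Psi_j=\ell_j+\beta_j(1-z^{(j)})$. Then $\Psi_k=\ell_k<\frac12$. Applying Lemma 5 to rounds $k,k-1,\dots,1$ in turn gives
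$$\ell_k=\Psi_k\ge\Psi_{k-1}\ge\dots\ge\Psi_0=\gamma_{d,k}.$$
Hence $a_k\le N^{-\gamma_{d,k}}$. The final center lies in $K_{a_k}$, so (1) gives the high-probability bound.

The excess risk never exceeds $2$, which gives the bound in expectation. For $d<4$, add unused coordinates to reach dimension $4$, and note that $\gamma_{d,k}=\gamma_{4,k}=\frac12$. ∎

### A.8 Proof of Theorem 3

The bound $c/\sqrt n$ holds without any communication constraint. It follows from the usual two-point argument with losses $f(\theta)=Z\theta_1$, where $Z$ is a random sign of mean $\pm1/(4\sqrt n)$. We may therefore assume $\gamma_{d,k}<\frac12$, which forces $d\ge5$.

**Cells and pointers.** Fix $\eta\le\frac14$ and integers $m_1,\dots,m_{k+1}$. The cell of level $0$ is the cube with center $0$ and half-side $r_0=1/\sqrt d$. A cell of level $j\le k$ has $m_{j+1}^d$ *subcells*, which tile the concentric cube of half-side $\eta r_j$. They have level $j+1$ and half-side $r_{j+1}=\eta r_j/m_{j+1}$. We identify each cell with its center.

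A *pointer* $\pi(v)$ of a cell $v$ is one of its subcells. Fix a smooth function $\chi$ that is supported in $(-1,1)^d$ and equals $1$ on $[-\frac12,\frac12]^d$. For $v$ of level $j$, let
$$\psi_v(x)=(\pi(v)-v)^\top(x-v)\;\chi\big((x-v)/r_j\big).$$
Then $\|\nabla\psi_v\|\le C\eta r_j$ and $\|\nabla^2\psi_v\|\le C\eta$. At each level, these functions have disjoint supports.

Let $v_0=0$ and $v_{j+1}=\pi(v_j)$. For any family $\mathcal C$ of cells of level at most $k$ that contains $v_0,\dots,v_k$, define
$$\Phi(x)=\tfrac12\|x\|^2-\sum_{v\in\mathcal C}\psi_v(x).$$
For small $\eta$, this function is $\frac12$-strongly convex. Near $v_{k+1}$, only $\psi_{v_0},\dots,\psi_{v_k}$ can be nonzero, and they are affine there. So $\nabla\Phi(v_{k+1})=v_{k+1}-\sum_{j=0}^k(v_{j+1}-v_j)=0$, and
$$\Phi(x)-\min\Phi\ge\tfrac14\|x-v_{k+1}\|^2. \tag{9}$$

**Parameters.** Set
$$\delta=\frac1{100k^2},\qquad b=\lceil C(B\log n)^2\rceil,\qquad\lambda=\frac1{10b^k},\qquad\eta=c\lambda,\qquad n_j=n^{(1-1/d)^j},$$
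with $C$ large and $c$ small. Let $m_{j+1}=b\lceil n_j^{1/d}\rceil$ for $0\le j<k$, and let $m_{k+1}=b$. Since $\prod_{i<j}n_i^{1/d}=n/n_j$,
$$nr_j\le n_j\quad(j\le k),\qquad r_{k+1}\ge c\,b^{-C}\,n_k/n. \tag{10}$$

**The random instance.** Mark the cell of level $0$. For every marked cell of level at most $k$, mark a uniformly random ordered list of $b$ distinct subcells. We call the result the *tree*.

Each marked cell $v$ of level at most $k$ draws an independent uniform index $I_v\in[b]$ and points to its $I_v$-th marked subcell. Each unmarked cell points to an independent uniform subcell.

Each marked cell $v$ of level $j<k$ has a *group* of clients. Its *table* $T_v$ lists the pointers of all subcells of $v$. We call $T_v$ a table of level $j$. A client joins this group with probability $w_v=\lambda r_j$, and then holds the loss
$$f_v=\frac14\Big(q_v-\frac1{w_v}\sum_{v'\text{ subcell of }v}\psi_{v'}\Big),\qquad q_v(x)=\sqrt{r_j^2+\|x-v\|^2}.$$
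There are at most $b^k$ groups, so $w_*=1-\sum_vw_v\ge0.9$. The remaining clients hold
$$f_*(x)=\frac1{4w_*}\Big(\tfrac12\|x\|^2-\psi_{v_0}(x)-\sum_vw_vq_v(x)\Big).$$
We regard $I_{v_0}$ as their table, of level $-1$.

These losses are admissible. On the cell $v$ we have $\nabla^2q_v\succeq(1+d)^{-3/2}r_j^{-1}I$, so $f_v$ is convex by the choice of $\eta$. We also have $\|w_v\nabla^2q_v\|\le\lambda$ everywhere, so $f_*$ is convex. All the losses are $1$-Lipschitz on $\mathbb B$.

The functions $q_v$ cancel in the risk. So $R=\Phi/4$, where $\mathcal C$ consists of $v_0$ and all subcells of cells that have a group.

**Conditional independence.** Index the groups by their addresses in the abstract $b$-ary tree. The assignment of clients to addresses is independent of the instance. By Markov's inequality and (10), with probability at least $0.9$, every group of level $j$ has at most $n_j$ clients. Fix such an assignment, and fix all randomness of the protocol.

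Let $\mathcal F_j$ be generated by the tree, the tables of level at most $j-2$, and the first $j$ rounds. The cell $v_j$ and the broadcast of round $j+1$ are $\mathcal F_j$-measurable.

Given the tree, the tables are independent. Given the tree and the broadcasts, each client's replies depend on only one table. Hence the tables not included in $\mathcal F_j$ remain independent given $\mathcal F_j$. Each of them has its law given the tree, conditioned on producing its group's observed replies to the observed broadcasts.

The next lemma is proved in A.9.

**Lemma 6.** *Let $0\le j<k$, and let $\mathbf I\in[b]^b$ list the indices of the marked subcells of $v_j$. Then*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf I\mid\mathcal F_{j+1})\,\big\|\,\mathrm{Unif}\big)\le2\delta b.$$

**Induction over rounds.** Let
$$\epsilon_j=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(I_{v_j}\mid\mathcal F_j),\mathrm{Unif}\big),$$
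so that $\epsilon_0=0$. For $i\in[b]$, let $\Delta_i=\mathrm{TV}(\mathrm{Law}(\mathbf I_i\mid\mathcal F_{j+1}),\mathrm{Unif})$.

By the description of the conditional laws above, each $\Delta_i$ is a function of $\mathcal F_j$ and $T_{v_j}$. Given $\mathcal F_j$, the index $I_{v_j}$ is independent of $T_{v_j}$, because it is determined by a table of level $j-1$. Therefore
$$\epsilon_{j+1}=\mathbb E\,\Delta_{I_{v_j}}\le\epsilon_j+\frac1b\sum_i\mathbb E\Delta_i\le\epsilon_j+\sqrt\delta. \tag{11}$$
The last step uses Pinsker's inequality, Jensen's inequality, and Lemma 6. It also uses the fact that the divergence from a product measure is at least the sum of the marginal divergences. Thus $\epsilon_k\le0.1$.

The output $\hat\theta$ is $\mathcal F_k$-measurable. At most one marked subcell of $v_k$ has its center at distance less than $r_{k+1}$ from $\hat\theta$. So $\|\hat\theta-v_{k+1}\|\ge r_{k+1}$ with probability at least $0.9(0.9-1/b)\ge\frac12$.

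By (9) and (10), the expected excess risk over the random instance is at least $c\,b^{-C}(n_k/n)^2=c\,b^{-C}n^{-\gamma_{d,k}}$. Some fixed instance is at least this hard. ∎

### A.9 Proof of Lemma 6

We use the following form of the density-restoring partition [9].

**Lemma 7.** *Let $\Sigma$ be finite and $\mathcal A\subset\Sigma^\nu$. Then $\mathcal A$ can be partitioned into parts, each with an associated set $J\subset[\nu]$, such that:*

*(i) If $T$ is uniform on a part and $S\cap J=\emptyset$, then $\mathbb P\{T_S=y\}\le(e^\delta/|\Sigma|)^{|S|}$ for all $y$.*

*(ii) For every $p\ge0$, the parts with $|J|>p$ contain at most $e^{-\delta p}|\Sigma|^\nu$ elements in total.*

*Proof.* Let $\mathcal A'$ be the set of elements not yet assigned to a part. Choose an inclusion-maximal set $J$, possibly empty, for which some value $y$ of $T_J$ occurs on at least a fraction $(e^\delta/|\Sigma|)^{|J|}$ of $\mathcal A'$. Make $\{T\in\mathcal A':T_J=y\}$ a part, and repeat.

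Maximality gives (i). The new part has at most $|\Sigma|^{\nu-|J|}$ elements, so $|\mathcal A'|\le e^{-\delta|J|}|\Sigma|^\nu$. Applying this bound at the first step with $|J|>p$ gives (ii). ∎

**Setup.** Condition on the tree down to level $j$ and on the tables of level at most $j-2$. This fixes $v=v_j$.

Let $\nu=m_{j+1}^d$. Identify the possible pointers of a subcell of $v$ with a set $\Sigma$ of size $m_{j+2}^d\le(2b)^dn$. Let $S$ be the list of marked subcells of $v$, and let $G$ consist of their own lists of marked subcells. For $\mathbf i\in[b]^b$, let $G^{\mathbf i}\in\Sigma^b$ be the pointers that $\mathbf i$ selects from $G$.

The table $T=T_v$ is uniform on $\Sigma^\nu$ and independent of $S$. Moreover,
$$\mathbb P\{G=g,\ \mathbf I=\mathbf i\mid S,T\}=\mathrm{Unif}(g)\;b^{-b}\,|\Sigma|^b\;\mathbf 1\{T_S=g^{\mathbf i}\}. \tag{12}$$

There are at most $2^{kB}$ possible sequences $s$ of broadcasts for the first $j+1$ rounds. For each $s$, the replies of the group split $\Sigma^\nu$ into at most $2^{kBn_j}$ sets. Refine each set by Lemma 7. Let $\mathcal A_s$ be the part that contains $T$, and let $J_s$ be its associated set. Define
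$$\omega_s(\mathbf i)=\frac{|\{T'\in\mathcal A_s:T'_S=G^{\mathbf i}\}|}{|\mathcal A_s|},\qquad\bar\omega_s=b^{-b}\sum_{\mathbf i}\omega_s(\mathbf i).$$

**Three unlikely events.** Let
$$p=\frac{kB(1+n_j)+\log b}\delta,\qquad L=kB+\lceil\log_2b\rceil.$$
By the choice of $b$, we have $p\le bn_j$. Since $\nu\ge b^dn_j$, it follows that $bp/\nu\le\frac12$. Each of the following events has probability at most $1/b$.

1. Some $s$ has $|J_s|>p$. By Lemma 7(ii), the probability is at most $2^{kB(1+n_j)}e^{-\delta p}$.
2. Some $s$ has $|J_s|\le p$ and $|S\cap J_s|\ge L$. Since $S$ is independent of $T$, the probability is at most $2^{kB}(bp/\nu)^L$.
3. Some $s$ has $|\Sigma|^b\bar\omega_s\le2^{-kB}/b$. For fixed $s$, equation (12) shows that $|\Sigma|^b\bar\omega_s$ is the density of $G$ given $(S,\mathcal A_s)$, relative to the uniform law. So each $s$ contributes at most $2^{-kB}/b$.

Outside these events, Lemma 7(i) gives $\omega_s(\mathbf i)\le e^{\delta b}|\Sigma|^{L-b}$ for all $s$ and $\mathbf i$. Hence, for all $s$ simultaneously,
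$$\log\frac{\omega_s(\mathbf I)}{\bar\omega_s}\le\delta b+L\log|\Sigma|+kB+\log b. \tag{13}$$
The left side never exceeds $b\log b$.

**Conclusion.** Now let $s$ be the sequence that was actually broadcast. Revealing $\mathcal A_s$ in addition to $\mathcal F_{j+1}$ can only increase the expected divergence.

Given both, $T$ has its law given the tree, conditioned on $T\in\mathcal A_s$. So the conditional probability of $\mathbf I=\mathbf i$ is $b^{-b}\omega_s(\mathbf i)/\bar\omega_s$. By (13), the expected divergence is at most
$$\mathbb E\log\frac{\omega_s(\mathbf I)}{\bar\omega_s}\le\delta b+L\log|\Sigma|+kB+4\log b .$$
This is at most $2\delta b$ when the constant in the definition of $b$ is large enough. ∎

### A.10 Proof of Theorem 4

Use the cells and the value of $\delta$ from A.8. Let $\eta$ be a small constant, let $m_j=\lceil(knB/\delta)^{1/d}\rceil$ for $j\le k$, and let $m_{k+1}=2$. Every cell of level at most $k$ gets an independent uniform pointer.

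Each client draws $j$ uniformly from $\{0,\dots,k\}$ and holds
$$\frac14\Big(\tfrac12\|x\|^2-(k+1)\sum_{v\text{ of level }j}\psi_v(x)\Big).$$
These losses are convex and $1$-Lipschitz on $\mathbb B$. The risk is $\Phi/4$, where $\mathcal C$ contains all cells of level at most $k$.

Fix the clients' levels and the randomness of the protocol. Let $\mathcal F_j$ be generated by the pointers of cells of level less than $j$ and by the first $j$ rounds. As in A.8, the collections of pointers at different levels remain independent given $\mathcal F_j$.

The replies determine the transcript, and they contain at most $knB$ bits. So the law of the pointers of the $m_{j+1}^d$ subcells of $v_j$, given $\mathcal F_{j+1}$, has expected divergence from uniform at most $knB\le\delta m_{j+1}^d$.

The recursion (11) therefore applies, with $\pi(v_j)$ in place of $I_{v_j}$ and all subcells in place of the marked ones. It shows that, given $\mathcal F_k$, the cell $v_{k+1}$ is within expected total variation $0.1$ of uniform over the $2^d$ subcells of $v_k$.

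Hence $\|\hat\theta-v_{k+1}\|\ge r_{k+1}$ with probability at least $0.4$. Since $r_{k+1}\ge c(nB)^{-k/d}$, the claim follows from (9). ∎
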